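\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gibbs}{\mathfrak{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}

\title{One Convex Potential for Every Distribution:\\ Existence and Uniqueness for Conjugate Moment Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{vbc} proved that an absolutely continuous probability measure $\rho$ on a compact convex set can be written as $\nabla w^*\,\sharp\,e^{-w}$ with $w$ convex. We show that this \textit{conjugate moment measure} factorization exists for \textit{every} Borel probability measure on $\R^d$, and we determine exactly which convex sets can support the log-concave factor $e^{-w}$. We then ask whether $\rho$ and this support determine $w$. They do for non-degenerate Gaussians in every dimension. On the line, with the convex hull of $\supp\rho$ as support, they do when no unbounded tail is lighter than Gaussian, whereas tails of order $\exp(-|x|^{2+o(1)})$ can produce a continuum of potentials. In every dimension $d\ge2$, uniqueness can fail for a smooth positive density on a convex body. It is restored by shrinking the body into a ball of radius $c/\sqrt{\ln(2d)}$ about the origin, where the fixed-point iteration for $w$ converges geometrically.
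\end{abstract}

\section{Introduction}
A generative model usually has two separate ingredients, a noise distribution and a map. The theory of moment measures \citep{ck} shows that one convex function can encode both. \citet{vbc} recently introduced a variant in which noise is drawn from $e^{-w}$ and moved by $\nabla w^*$, the gradient of the convex conjugate of $w$. Their main theorem provides such a potential $w$ when the target $\rho$ is absolutely continuous and supported on a compact convex set.

\textbf{Which distributions can be factorized?} These hypotheses exclude empirical measures, data lying on a submanifold, Gaussian mixtures and heavy tails. To our knowledge, the only other case settled so far is that of a single Gaussian, which \citeauthor{vbc} solve in closed form.

\textbf{One potential or many?} Ordinary moment potentials solve a convex variational problem and are unique up to translations and constants. Conjugate potentials come from a topological fixed-point theorem, which gives no information on their number. Uniqueness is left open by \citeauthor{vbc} even for Gaussians, and their fixed-point algorithm comes without a convergence guarantee.

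\textbf{Our Contributions.} We answer the first question completely, and give positive and negative answers to the second.
\begin{itemize}
\item In \S\ref{sec:exist} we give a necessary and sufficient condition for $\rho$ to have a factorization in which $e^{-w}$ has a prescribed support (Theorem~\ref{thm:main}). It follows that every probability measure can be factorized, with no assumption on density, support or moments.
\item In \S\ref{sec:ma} we prove dimension-free Hessian bounds for \textit{all} potentials of a strongly log-concave, log-smooth density (Theorem~\ref{thm:gauss}). In particular, a non-degenerate Gaussian has only one potential.
\item In \S\ref{sec:1d} we prove uniqueness on the line under a tail condition, and show that its exponent $2$ cannot be increased (Theorem~\ref{thm:1d}).
\item In \S\ref{sec:hd} we show that uniqueness fails for $d\ge 2$ under the original hypotheses of \citeauthor{vbc} (Theorem~\ref{thm:non}). After a rescaling of the data, however, their iteration converges geometrically to a unique fixed point (Theorem~\ref{thm:contr}).
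\end{itemize}

\section{Background}
\paragraph{Notation.} A convex body is a compact convex set with nonempty interior. The function $\iota_K$ equals $0$ on $K$ and $+\infty$ elsewhere, $\mathcal P(K)$ is the set of Borel probability measures on $K$, and $\osc_K f=\sup_Kf-\inf_Kf$. A \textit{recession direction} of a closed convex set $K$ is a unit vector $\theta$ with $K+\R_+\theta\subset K$. If $p_n\in K$ and $\|p_n\|\to\infty$, every limit point of $p_n/\|p_n\|$ is such a direction. When $0<\int e^{-w}<\infty$, we write $\Gibbs_w$ for the probability measure with density proportional to $e^{-w}$.

\paragraph{Optimal Transport.} We use four known facts.
\begin{enumerate}
\item[(T1)] If $\mu,\rho$ are compactly supported probability measures and $\mu$ has a density, there is a convex function $\varphi$, the Brenier potential, with $\nabla\varphi\,\sharp\,\mu=\rho$. Its gradient is unique $\mu$-a.e.\ \citep{brenier}.
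\item[(T2)] If the gradient of a convex function transports one positive, locally H\"older probability density on $\R^d$ to another, it is a $C^1$ diffeomorphism of $\R^d$ \citep{cf}.
\item[(T3)] Suppose that these two densities are $e^{-V}$ and $e^{-W}$, with $V,W\in C^2$, $\nabla^2V\preceq P$ and $\nabla^2W\succeq Q$, where $P,Q$ are commuting positive definite matrices. Then the Hessian of the convex function is at most $P^{1/2}Q^{-1/2}$. This is the extension by \citet{cp} of the contraction theorem of \citet{caf00}.
\item[(T4)] Let $\rho$ and $\mu_t$ be positive probability densities on a smooth uniformly convex body $K$, smooth in all variables. The Brenier potential $\varphi_t$ from $\mu_t$ to $\rho$ is smooth on $K$, and $\nabla\varphi_t$ is a diffeomorphism of $K$ \citep{caf96,urbas}. Normalized at one point, $t\mapsto\varphi_t$ is a $C^1$ curve in $C^1(K)$. This last assertion is the implicit function step of the continuity method: the linearized operator is $h\mapsto\mu_t^{-1}\operatorname{div}(\mu_t(\nabla^2\varphi_t)^{-1}\nabla h)$ with the conormal boundary condition, and it is invertible modulo constants. See \citet[Theorem 1.1]{gs} for a detailed account.
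\end{enumerate}

\paragraph{Moment Measures.} \citet{ck} showed that $\rho=\nabla u\,\sharp\,\Gibbs_u$ for an essentially continuous convex $u$ exactly when $\rho$ has a first moment, is centered and does not lie on a hyperplane. \citet{san} gave a proof by optimal transport, \citet{hunter} studied iterative schemes, and \citet{br} studied stability. These works rest on a variational structure, and we know of no counterpart to it in the conjugate problem.

\paragraph{Conjugate Moment Measures.} Let $w:\R^d\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, with $0<\int e^{-w}<\infty$, and let $K=\overline{\dom w}=\supp\Gibbs_w$. We call $w$ a \textit{conjugate moment potential of $\rho$ on $K$}, or just a potential, if $\nabla w^*$ exists $\Gibbs_w$-a.e.\ and $\nabla w^*\,\sharp\,\Gibbs_w=\rho$. Potentials that differ by a constant are identified. Since $y\in\partial w(x)$ is equivalent to $x\in\partial w^*(y)$, and a convex function is differentiable a.e.\ on its domain, $w$ is a potential of $\rho$ if and only if there is a random pair $(X,Y)$ with
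\begin{equation}\label{eq:coupling}
X\sim\rho,\qquad Y\sim\Gibbs_w,\qquad Y\in\partial w(X)\ \text{ a.s.}
\end{equation}

\section{From Compact Supports to Arbitrary Measures}
\subsection{Limitations of the Compactness Argument}
The proof of \citet[Theorem 1]{vbc} applies Schauder's theorem to a set of $R$-Lipschitz functions, where $R$ is the radius of the support. This bound is lost as $R\to\infty$. We replace it with an estimate that uses both roles of $w$ at once and does not depend on the support.

\begin{lemma}\label{lem:apriori}
If \eqref{eq:coupling} holds and $H=w(Y)-\min w$, then
\[
\|Y\|\le\|X\|+\sqrt H\ \text{ a.s.},\qquad \mathbb P(H\ge t)\le 2^de^{-t/2}\ \text{ for all }t\ge0 .
\]
\end{lemma}
\begin{proof}
Integrability of $e^{-w}$ makes $w$ coercive, so it has a minimizer $m$, and we may assume $w(m)=0$. The subgradient inequality at $X$, evaluated at the point $Y$, gives $H\ge w(Y)-w(X)\ge\ip{Y}{Y-X}\ge\|Y\|(\|Y\|-\|X\|)$. This implies the first bound. Next, $w((y+m)/2)\le w(y)/2$ yields $\int e^{-w/2}\le2^d\int e^{-w}$, which is the standard estimate $\mathbb Ee^{H/2}\le2^d$. Markov's inequality concludes the proof.
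\end{proof}

\subsection{The Factorization of an Arbitrary Measure}\label{sec:exist}
The following characterization is our main theorem.

\begin{theorem}\label{thm:main}
Let $\rho\in\mathcal P(\R^d)$, and let $K\subset\R^d$ be closed and convex with nonempty interior. Then $\rho$ has a conjugate moment potential on $K$ if and only if
\begin{equation}\label{eq:cond}
\rho(K)=1\quad\text{and}\quad\sup_{x\in\supp\rho}\ip{x}{\theta}=+\infty\ \text{ for every recession direction $\theta$ of $K$.}
\end{equation}
In that case one can take $w=v+\iota_K$, with $v$ convex and finite on $\R^d$.
\end{theorem}

\begin{corollary}
Every $\rho\in\mathcal P(\R^d)$ has a conjugate moment potential. It has one that is finite on $\R^d$ if and only if no half-space has full $\rho$-measure, and then all its potentials are finite.
\end{corollary}
\begin{proof}
Let $K_\rho$ be the closed convex hull of $\supp\rho$. The set $K_\rho+\overline B(0,1)$ has the same recession directions as $K_\rho$, so it satisfies \eqref{eq:cond}. For $K=\R^d$, condition \eqref{eq:cond} says that no half-space has full measure, and then no other $K$ has full measure.
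\end{proof}

For compact $K$ we follow the fixed-point strategy of \citeauthor{vbc}, but we transport \textit{from} the Gibbs measure, so that $\rho$ needs no density. Let $K$ be a convex body, $\rho\in\mathcal P(K)$ and $u\in C(K)$. The Brenier potential $\varphi$ from $\Gibbs_{u+\iota_K}$ to $\rho$ is Lipschitz on $K$, and it is unique there once we impose $\min_K\varphi=0$. Set
\begin{equation}\label{eq:G}
G^K_\rho(u):=(\varphi+\iota_K)^* .
\end{equation}
This function belongs to the set $\mathcal M_K$ of finite convex functions on $\R^d$ that vanish at $0$ and have all their subgradients in $K$. When $\rho$ has a density, it is a Brenier potential from $\rho$ to $\Gibbs_{u+\iota_K}$, so \eqref{eq:G} extends the map used in their proof. A \textit{fixed point} is a function $v\in\mathcal M_K$ with $G_\rho^K(v|_K)=v$.

For unbounded $K$ we pass to the limit along truncations. Lemma~\ref{lem:apriori} keeps the Gibbs measures from escaping to infinity, and \eqref{eq:cond} keeps them from collapsing onto a hyperplane. The proof is in Appendix~\ref{app:main}.

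\subsection{The Monge--Amp\`ere Equation and Gaussian Measures}\label{sec:ma}
Let $\rho=e^{-V}$ with $V\in C^2(\R^d)$. Every potential $w$ of $\rho$ is finite, hence locally Lipschitz. By (T2), $w$ and $w^*$ are then $C^2$, and for some constant $c_0$,
\begin{equation}\label{eq:MA}
w(\nabla w)-\ln\det\nabla^2w=V+c_0,\qquad V(\nabla w^*)-\ln\det\nabla^2w^*=w-c_0 .
\end{equation}

\begin{theorem}\label{thm:gauss}
Suppose that $\alpha A^3\preceq\nabla^2V\preceq\beta A^3$, with $A$ positive definite and $0<\alpha\le\beta$. Then every conjugate moment potential of $\rho=e^{-V}$ satisfies
\[
(\alpha^2/\beta)^{1/3}A\preceq\nabla^2w\preceq(\beta^2/\alpha)^{1/3}A .
\]
In particular, for $\Sigma\succ0$ the only potential of $\mathcal N(m,\Sigma)$ is $\frac12\ip{x-r}{\Sigma^{-1/3}(x-r)}$, where $r=(I+\Sigma^{1/3})^{-1}m$.
\end{theorem}

\citet[Proposition 2]{vbc} found this potential and proved it unique among quadratics. For $A=I$, the theorem also shows that the noise distribution $\Gibbs_w$ has condition number at most $\beta/\alpha$. Fact (T3) cannot be applied directly, because it requires a bound on $\nabla^2w$ to begin with. In Appendix~\ref{app:gauss} we obtain that bound by adding a dilation to the second-difference method of \citet{caf00}.

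\section{Identifying Conjugate Moment Potentials}
By Theorem~\ref{thm:main}, a compactly supported measure has a potential on every convex body that contains its support. The question of uniqueness should therefore be asked with $K$ fixed.

\subsection{Univariate Distributions}\label{sec:1d}
\begin{theorem}\label{thm:1d}
\begin{enumerate}
\item[(a)] Let $\rho\in\mathcal P(\R)$ not be a Dirac mass. Assume that for some $C$, each of the tails $\rho((x,\infty))$ and $\rho((-\infty,-x))$ either vanishes for all large $x$ or is at least $e^{-Cx^2}$ for all large $x$. Then $\rho$ has exactly one potential on the closed convex hull of its support.
\item[(b)] There is a symmetric $\rho\in\mathcal P(\R)$ with $\rho((x,\infty))=\exp(-x^{2+o(1)})$ as $x\to\infty$ that has a continuum of potentials on $\R$.
\end{enumerate}
\end{theorem}

Part (a) covers empirical measures, compactly supported laws, Gaussian mixtures and power laws. Its proof (Appendix~\ref{app:1d}) tracks the sign changes of the difference of two solutions, in the spirit of variation diminishing arguments \citep{karlin}. The main difficulty is that there may be infinitely many sign changes. The example in (b), given in Appendix~\ref{app:1dex}, exploits this possibility.

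\subsection{Higher Dimensions and the Fixed-Point Iteration}\label{sec:hd}
On the line, compact support is enough for uniqueness. This is no longer true in the plane.

\begin{theorem}\label{thm:non}
For every $d\ge2$ there are a convex body $K$ with $0\in\inter K$ and a smooth positive probability density on $K$ that has at least two potentials on $K$.
\end{theorem}

For $d=2$ the density is a mixture of two Gaussians restricted to a quadrilateral (Appendix~\ref{app:non}). The example needs $K$ to be large. On small sets we have the following result, with no assumption on $\rho$.

\begin{theorem}\label{thm:contr}
There is a universal $c>0$ with the following property. Let $K\subset\overline B(0,R)$ be a convex body with $R^2\ln(2d)\le c$, and let $\rho\in\mathcal P(K)$. Then $G_\rho^K$ has exactly one fixed point $v$, and the iterates $v_0=\frac12\|\cdot\|^2$, $v_{n+1}=G^K_\rho(v_n|_K)$ satisfy $\osc_K(v_n-v)\le2^{-n}$. The function $v+\iota_K$ is a potential of $\rho$. If $\supp\rho=K$, it is the only one on $K$.
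\end{theorem}

This is the iteration behind the CMFGen algorithm of \citeauthor{vbc}, with exact transport steps and Gibbs measures restricted to $K$. Any compactly supported data can be rescaled to meet the hypothesis. The theorem follows from a sup-norm estimate that holds uniformly in $\rho$ and at every scale. Both are proved in Appendix~\ref{app:contr}.

\begin{proposition}\label{prop:lip}
Let $K\subset\overline B(0,R)$ be a convex body, $\rho\in\mathcal P(K)$, and $u_0,u_1\in C(K)$ with $\osc_Ku_i<1$. Then, for a universal constant $C$,
\[
\osc_K\big(G^K_\rho(u_1)-G^K_\rho(u_0)\big)\le CR^2\ln(2d)\,\osc_K(u_1-u_0).
\]
\end{proposition}

\section{Conclusion}
The conjugate factorization places no restriction on the target distribution, unlike the ordinary moment measure factorization. On the other hand, its potential need not be unique, even when the support is fixed. We found two obstructions, very light tails and large scales in dimension at least two, and proved uniqueness for Gaussians, for a broad class of univariate laws, and at small scales. We do not have a full uniqueness criterion for $d\ge2$. In particular, we do not know whether log-concavity of $\rho$ suffices, or whether the factor $\ln(2d)$ in Theorem~\ref{thm:contr} is needed.

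\appendix
\section{Appendix / Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first treat convex bodies.

\begin{lemma}\label{lem:compact}
Let $K$ be a convex body. The map $(\rho,u)\mapsto G^K_\rho(u)|_K$ is continuous from $\mathcal P(K)\times C(K)$ into a compact subset of $C(K)$, where $\mathcal P(K)$ has the weak topology. Each $G^K_\rho$ has a fixed point. For every fixed point $v$, the function $w=v+\iota_K$ satisfies \eqref{eq:coupling} with $Y\in\partial v(X)$.
\end{lemma}
\begin{proof}
Let $\rho_n\to\rho$ and $u_n\to u$. The normalized Brenier potentials $\varphi_n$ have gradients in $K$, so they are equi-Lipschitz. Suppose that a subsequence converges uniformly to $\varphi$. Along it, $\nabla\varphi_n\to\nabla\varphi$ a.e.\ by convexity, and the Gibbs densities converge in $L^1$. Hence $\nabla\varphi\,\sharp\,\Gibbs_{u+\iota_K}=\rho$. By (T1) the limit is unique, so the whole sequence converges. Conjugation does not increase uniform distances, which proves continuity.

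The range is relatively compact by the Arzel\`a--Ascoli theorem, so Schauder's theorem gives a fixed point. If $v=(\varphi+\iota_K)^*$ is a fixed point, take $Y\sim\Gibbs_w$ and $X=\nabla\varphi(Y)$. Then $X\sim\rho$, so $X\in K$, and $Y\in\partial v(X)\subset\partial w(X)$.
\end{proof}

\paragraph{Condition \eqref{eq:cond} is necessary.} Let $w$ be a potential of $\rho$ on $K$. By \eqref{eq:coupling}, $X\in\dom w$ a.s., so $\rho(K)=1$. Suppose that $\ip X\theta\le b$ a.s.\ for a recession direction $\theta$. The function $w^*$ is finite on $\inter K$, and $\ip{\nabla w^*}{\theta}\le b$ a.e.\ there. For $y\in\inter K$, $x\in\dom w$ and $t\ge0$ we obtain
\[
\ip{x}{y+t\theta}-w(x)\le w^*(y+t\theta)\le w^*(y)+bt .
\]
Letting $t\to\infty$ shows that $\ip{\cdot}{\theta}\le b$ on $K$. This contradicts $K+\R_+\theta\subset K$.

\paragraph{Condition \eqref{eq:cond} is sufficient.} For large $n$, the set $K_n=K\cap\overline B(0,n)$ is a convex body with $\rho(K_n)>0$. Apply Lemma~\ref{lem:compact} to $\rho(\,\cdot\,|K_n)$ to get $v_n\in\mathcal M_{K_n}$ and pairs $(X_n,Y_n)$. The sequence $(X_n)$ is tight, and by Lemma~\ref{lem:apriori} so is $(Y_n)$. Along a subsequence, $(X_n,Y_n)$ converges in law to a pair $(X,Y)$ with $X\sim\rho$. Let $\Gamma$ be the support of its law. Every $(x,y)\in\Gamma$ is a limit of points $(x_n,y_n)$ with $y_n\in\partial v_n(x_n)$.

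We claim that the $v_n$ are equi-Lipschitz on bounded sets. Otherwise, along a further subsequence, there are $z_n\to z$ and $p_n\in\partial v_n(z_n)\subset K$ with $\|p_n\|\to\infty$ and $p_n/\|p_n\|\to\theta$, a recession direction of $K$. Divide the monotonicity inequality $\ip{p_n-y_n}{z_n-x_n}\ge0$ by $\|p_n\|$. In the limit, $\ip{\theta}{x}\le\ip{\theta}{z}$ for all $(x,y)\in\Gamma$, which contradicts \eqref{eq:cond}.

As $v_n(0)=0$, we may thus assume that $v_n\to v$ locally uniformly, with $v$ finite and convex. Then $y\in\partial v(x)$ for all $(x,y)\in\Gamma$. Put $Z_n=\int_{K_n}e^{-v_n}$. For every $g\in C_c(\R^d)$,
\[
Z_n\,\mathbb Eg(Y_n)=\int_{K_n}ge^{-v_n}\longrightarrow\int_Kge^{-v}.
\]
Choosing $g\ge0$ equal to $1$ on a large ball shows that $Z_n\to Z\in(0,\infty)$. Hence $Y$ has density $Z^{-1}e^{-v}1_K$, and $w=v+\iota_K$ satisfies \eqref{eq:coupling}. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
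Normalize $w(0)=0$, so that $w(\lambda y)\ge\lambda w(y)$ for $\lambda\ge1$. Constants $C\ge1$ may change from line to line. They depend on $V$ and $w$, but not on the parameter $\delta$ introduced below.

\paragraph{Step 1: quadratic growth.} Fix $x$. Every open unit ball contained in $B(x,2)$ has $\rho$-mass at least $e^{-C(1+\|x\|^2)}$. By Lemma~\ref{lem:apriori}, it contains a point $x'$ with $\|\nabla w(x')\|\le C(1+\|x\|)$. At that point $w(x')\le\ip{\nabla w(x')}{x'}\le C(1+\|x\|^2)$. A closed convex set that meets all these balls contains $x$, by separation. Hence $w(x)\le C(1+\|x\|^2)$.

It follows that unit balls in $B(y,2)$ have $\Gibbs_w$-mass at least $e^{-C(1+\|y\|^2)}$. Since $\rho$ has sub-Gaussian tails, each of them contains a point where $\|\nabla w^*\|\le C(1+\|y\|)$. The same argument gives $w^*(y)\le C(1+\|y\|^2)$. By conjugation, both $w$ and $w^*$ are at least $\|\cdot\|^2/C-C$. By convexity, both gradients have norm at most $C(1+\|\cdot\|)$. Being inverse to each other, they also have norm at least $\|\cdot\|/C-1$.

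\paragraph{Step 2: dilated second differences.} Let $0<\delta\le1$ and $\lambda=1+\delta^2$, and define
\begin{align*}
S(h)&=\sup_x\,\big[w(x+h)+w(x-h)-2\lambda w(x)\big],\\
S_*(h)&=\sup_y\,\big[w^*(y+h)+w^*(y-h)-2\lambda^{-1}w^*(\lambda y)\big].
\end{align*}
Fenchel's inequality gives $\lambda^{-1}w^*(\lambda y)\ge w^*(y)+(1-\lambda^{-1})w(\nabla w^*(y))$. By Step 1, each bracket, evaluated at a point $z$, is therefore at most
\[
C\|h\|(1+\|z\|+\|h\|)-\delta^2(\|z\|^2/C-C).
\]
Thus both suprema are attained, $S(0)$ and $S_*(0)$ are at most $C\delta^2$, and
\[
M:=\max\Big\{1,\ \sup_h\frac{S(h)}{\|h\|^2+\delta^2}\Big\}<\infty .
\]
We show that $M$ is bounded independently of $\delta$.

Let $y$ attain $S_*(h)$, and set $x_\pm=\nabla w^*(y\pm h)$ and $x=\nabla w^*(\lambda y)$. Optimality gives $x_++x_-=2x$, and $H_++H_-\preceq2\lambda H_0$ for the Hessians at the same three points. By concavity of $\ln\det$,
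\begin{equation}\label{eq:det}
\ln\det H_++\ln\det H_--2\ln\det H_0\le2d\delta^2 .
\end{equation}
The second equation in \eqref{eq:MA} and the strong convexity of $V$ give
\begin{align*}
\|x_+-x_-\|^2/C&\le V(x_+)+V(x_-)-2V(x)\\
&\le w(y+h)+w(y-h)-2w(\lambda y)+2d\delta^2\le S(h)+2d\delta^2 .
\end{align*}
By convexity of $w^*$ we have $S_*(h)\le S_*(0)+\ip{x_+-x_-}{h}$. Therefore
\begin{equation}\label{eq:Sstar}
S_*(h)\le B(\|h\|^2+\delta^2)\quad\text{for all }h,\qquad\text{where } B=C\sqrt M .
\end{equation}
Given $z,k\in\R^d$, add the two inequalities $w(z\pm k)\ge\ip{z\pm k}{y\pm h}-w^*(y\pm h)$, with $y=\nabla w(z)/\lambda$ and $h=k/B$. By \eqref{eq:Sstar},
\begin{equation}\label{eq:lower}
w(z+k)+w(z-k)\ge2\lambda^{-1}w(z)+\|k\|^2/B-B\delta^2 .
\end{equation}

Now let $h$ be arbitrary again and let $x$ attain $S(h)$. Set $y_\pm=\nabla w(x\pm h)$ and $y=\nabla w(x)$. Optimality gives $y_\pm=\lambda y\pm k$ for some $k$, and \eqref{eq:det} holds for the Hessians of $w$ at $x\pm h$ and $x$. We combine \eqref{eq:lower} at $z=\lambda y$, the inequality $w(\lambda y)\ge\lambda w(y)$ and the first equation in \eqref{eq:MA}:
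\[
\|k\|^2/B-B\delta^2\le w(y_+)+w(y_-)-2w(y)\le C\|h\|^2+2d\delta^2 .
\]
Hence $\|k\|\le C\sqrt M(\|h\|+\delta)$, and $S(h)\le S(0)+2\ip kh\le C\sqrt M(\|h\|^2+\delta^2)$. This shows that $M\le C\sqrt M$, so $M\le C^2$. Letting $\delta\to0$ in the bounds on $S$ and $S_*$, we find that $\nabla^2w$ and $\nabla^2w^*$ are bounded.

\paragraph{Step 3: the constants.} By Step 2 there are best constants $0<a\le b<\infty$ such that $aA\preceq\nabla^2w\preceq bA$. Applying (T3) to $w$ gives $b\le\sqrt{\beta/a}$. Applying it to $w^*$ gives $1/a\le\sqrt{b/\alpha}$. Hence $b^3\le\beta^2/\alpha$ and $a^3\ge\alpha^2/\beta$.

For $\mathcal N(m,\Sigma)$, take $A=\Sigma^{-1/3}$ and $\alpha=\beta=1$. Then $w=\frac12\ip{x-r}{A(x-r)}$ for some $r$, up to a constant. Taking expectations in $Y=A(X-r)$ gives $r=A(m-r)$, which determines $r$. \qed

\subsection{Proof of Theorem~\ref{thm:1d}(a)}\label{app:1d}
Let $K$ be the closed convex hull of $\supp\rho$ and $U=\inter K$. Existence follows from Theorem~\ref{thm:main}. Let $w_0,w_1$ be potentials on $K$ with $\int e^{-w_i}=1$. Denote by $F,F_0,F_1$ the distribution functions of $\rho,\Gibbs_{w_0},\Gibbs_{w_1}$. The inverses $Q_i=F_i^{-1}:(0,1)\to U$ are $C^1$, with $Q_i'=e^{w_i(Q_i)}$.

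Let $T_i$ be the right derivative of $w_i$ on $U$. In \eqref{eq:coupling}, $X\le x$ implies $Y\le T_i(x)$, and $X>x$ implies $Y\ge T_i(x)$. Since $Y$ has no atoms and $0<F<1$ on $U$,
\begin{equation}\label{eq:T}
T_i=Q_i\circ F\quad\text{on }U .
\end{equation}
Thus $T_i$ is a nondecreasing map of $U$ into itself. In particular, $w_i$ is Lipschitz on bounded subsets of $U$. It is differentiable in $U$ away from the atoms of $\rho$.

Put $f=w_1-w_0$ and $D=F_0-F_1$. Then $D'=e^{-w_0}(1-e^{-f})$ has the sign of $f$. Suppose that $D\not\equiv0$, and call the connected components of $\{D\neq0\}$ \textit{nodal intervals}. The functions $F_0$ and $F_1$ map a nodal interval $I$ onto the same interval $\hat I$. By \eqref{eq:T},
\begin{equation}\label{eq:D}
D(T_0(x))=F_1(T_1(x))-F_1(T_0(x)).
\end{equation}
So $D(T_0(x))$ has the sign of $T_1(x)-T_0(x)$. When it is nonzero, $T_0(x)$ and $T_1(x)$ lie in the same nodal interval.

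\paragraph{Step 1: chains of nodal intervals.} Write $I\to J$, and call $J$ a successor of $I$, if $D$ has opposite signs on $I$ and $J$, and $T_0(x)\in J$ for some $x\in I$ that is not an atom of $\rho$. This relation is preserved when we exchange $w_0$ and $w_1$, or reflect the line.

Every $I$ has a successor. Indeed, say $D>0$ on $I$. Since $D$ tends to $0$ at both ends, there are $s<t$ in $I$ with $f(s)>0>f(t)$. Then $f'(x)=T_1(x)-T_0(x)<0$ at some non-atom $x\in(s,t)$, and $D(T_0(x))<0$ by \eqref{eq:D}.

Every chain $I_1\to I_2\to\cdots$ is strictly monotone in the left-to-right order. Indeed, if $I_k<I_{k+1}$, then $I_{k+1}\le I_{k+2}$ because $T_0$ is nondecreasing, and the signs exclude equality. The decreasing case is symmetric. In particular, a successor always lies between two other nodal intervals, so it is bounded.

\paragraph{Step 2: chains do not escape to infinity.} Assume $\sup K=\infty$. We show that for large $R$ there is no pair $I\to J$ with $I<J\subset(R,\infty)$.

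If $y=T_i(x)\ge2x>0$, then $w_i(z)-w_i(x)\ge y^2/2$ for all $z\ge y$. By \eqref{eq:T} and Lemma~\ref{lem:apriori}, $\rho((x,\infty))=1-F_i(y)\le2e^{-y^2/4}$. The tail assumption therefore gives $T_i(x)=O(x)$. Also $T_i(x)\to\infty$, by \eqref{eq:T}. Choose $L\ge2$ and a positive $R\in U$ such that
\[
2L/x\le T_i(x)\le Lx\qquad(x\ge R,\ i=0,1).
\]
Suppose that $I\to J$ with $I<J=(a,b)\subset(R,\infty)$, and define
\[
r=r(J):=\max_{\hat J}\frac{\max(Q_0,Q_1)}{\min(Q_0,Q_1)}-1>0 .
\]
Exchanging the indices if necessary, assume that $D>0$ on $J$, so that $Q_1>Q_0$ on $\hat J$. The ratio tends to $1$ at both ends of $\hat J$. It is thus maximal at an interior point $p$, where $Q_1'/Q_0'=Q_1/Q_0=1+r$. With $y=Q_0(p)\in J$, this reads $w_1((1+r)y)-w_0(y)=\ln(1+r)$. By convexity of $w_1$,
\begin{equation}\label{eq:fy}
f(y)\le r-ryT_1(y)\le-\Big(1-\frac1{2L}\Big)ryT_1(y)<0 .
\end{equation}
Let $a'=\max(a,b/L)$. For $x\in(a,a')$ we have $T_0(x)\le Lx<b$. We also have $T_0(x)>a$, because $T_0$ sends a point of $I$ into $J$. Hence $T_1>T_0$ on $(a,a')$. Moreover $f(a)\ge0$, since $D'(a)\ge0$. It follows that $f\ge0$ on $[a,a']$, and so $0<y-a'\le(1-1/L)y$. By \eqref{eq:fy}, some non-atom $x\in(a',y)$ satisfies
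\[
T_0(x)-T_1(x)\ge\gamma rT_1(y)\ge\gamma rT_1(x),\qquad\gamma:=\frac{2L-1}{2L-2}>1 .
\]
Let $J'$ be the nodal interval containing $T_0(x)$ and $T_1(x)$. Then $J\to J'$, so $J<J'\subset(R,\infty)$, and $r(J')\ge\gamma r(J)$. In addition, $T_1(x)>x$ and $T_0(x)\le Lx$ give $r(J)\le L$. Repeating the argument from $J\to J'$ produces values of $r$ that grow geometrically and never exceed $L$, a contradiction.

\paragraph{Step 3: chains do not accumulate.} For a bounded nodal interval $I$ on which $D$ has sign $\sigma$, let $m(I)=\max_I|D|$. Let $\ell(I)\in(0,\infty)$ be the supremum of $-\sigma f'$ over the non-atoms in $I$. We claim that $m(I)\le\ell(I)|I|$. By symmetry take $\sigma=1$, and let $y$ maximize $D$ on $I$. Since $f(y)=0$, we have $f\le\ell(I)|I|$ on the part of $I$ to the left of $y$. There $D'\le e^{-w_0}\ell(I)|I|$, and integration proves the claim.

Build a chain of bounded nodal intervals by choosing each link $I_k\to I_{k+1}$ through a non-atom $x_k\in I_k$ with $-\sigma_kf'(x_k)\ge\ell(I_k)/2$. After a reflection we may assume that the chain increases. By Step 2 it stays in a bounded interval of $U$, on which $F_1'=e^{-w_1}$ is bounded below. Hence $|f'(x_k)|\le C\,m(I_{k+1})$ by \eqref{eq:D}, and
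\[
m(I_k)\le2C\,|I_k|\,m(I_{k+1}).
\]
The $I_k$ are disjoint, so $|I_k|\to0$. This forces $m(I_k)\to\infty$, whereas $|D|\le1$. We conclude that $D\equiv0$. Thus $w_0=w_1$ on $U$, and everywhere by convexity and lower semicontinuity. \qed

\subsection{Proof of Theorem~\ref{thm:1d}(b)}\label{app:1dex}
Let $x_0=0$, $x_k=3^{4k^2}$ for $k\ge1$, and $\tau_k=3^{(2k+3)^2}$ for $k\ge0$. For a sequence $s=(s_k)_{k\ge0}$ in $[-2,2]$, put $t_k=\tau_ke^{s_k}$. Then
\[
3^{4k+3}x_{k+1}\le t_k\le x_{k+2}-1 ,
\]
so $(t_k)$ is increasing. Let $w_s$ be the even convex function with $w_s(0)=0$ and slope $t_k$ on $(x_k,x_{k+1})$. The derivative of $w_s^*$ equals $0$ on $(-t_0,t_0)$ and $x_{k+1}$ on $(t_k,t_{k+1})$. Thus $\rho_s=\nabla w_s^*\,\sharp\,\Gibbs_{w_s}$ is symmetric and is carried by $\{\pm x_k\}$. It is determined by the numbers
\[
\Phi_k(s):=-\ln\rho_s((x_k,\infty))=-\ln\Gibbs_{w_s}((t_k,\infty)).
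\]
The slope of $w_s$ is $t_0$ on $(0,1)$ and $t_{k+1}$ on $(x_{k+1},t_k+1)$. By convexity,
\[
\frac1{t_0}\le\int_\R e^{-w_s}\le\frac2{t_0},\qquad
\frac1{2t_{k+1}}\le e^{w_s(t_k)}\int_{t_k}^\infty e^{-w_s}\le\frac1{t_{k+1}},\qquad
t_k-x_{k+1}\le\frac{w_s(t_k)}{t_{k+1}}\le t_k .
\]
The first two estimates give $0\le\Phi_k(s)-w_s(t_k)\le\ln(4t_{k+1})\le t_{k+1}$. With the third, we get $|\Phi_k(s)/(t_kt_{k+1})-1|\le x_{k+1}/t_k\le3^{-4k-3}$. We may therefore write
\[
\Phi_k(s)=\tau_k\tau_{k+1}\exp\big(s_k+s_{k+1}+\eta_k(s)\big),\qquad|\eta_k(s)|\le2\cdot3^{-4k-3}.
\]
Each $\eta_k$ is continuous in the product topology, by dominated convergence.

Fix $\sigma\in[-1,1]$. Define a map $s\mapsto s'$ by $s_0'=\sigma$ and $s'_{k+1}=-s'_k-\eta_k(s)$. Since $\sum_k|\eta_k|<1$, it is a continuous self-map of the compact convex set $[-2,2]^{\mathbb N}$. By the Schauder--Tychonoff theorem it has a fixed point $s$, and there $\Phi_k(s)=\tau_k\tau_{k+1}$ for all $k$. The measure $\rho=\rho_s$ thus does not depend on $\sigma$, while the initial slope $\tau_0e^\sigma$ of $w_s$ does. Finally, for $x_k\le x<x_{k+1}$,
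\[
-\ln\rho((x,\infty))=3^{8k^2+32k+34}=x^{2+o(1)} .
\]
This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:non}}\label{app:non}
By \eqref{eq:coupling}, a sum of potentials in separate variables is a potential of the product measure. Taking a product with the uniform measure on $[-1,1]^{d-2}$ thus reduces the problem to $d=2$.

Suppose that $v=G^K_\rho(L^2v|_K)$ for some $L>0$. As in Lemma~\ref{lem:compact}, there are $X\sim\rho$ and $Y\sim\Gibbs_{L^2v+\iota_K}$ with $Y\in\partial v(X)$. The pair $(LX,LY)$ shows that $L^2v(\cdot/L)+\iota_{LK}$ is a potential on $LK$ of the law of $LX$. It suffices to find $K$, $L$ and a smooth positive $\rho$ for which there are two such $v$ whose difference is not constant on $K$.

\paragraph{Step 1: two atoms.} Let
\[
K=\{y\in\R^2:\ y_1+y_2\ge0,\ y_1\le7,\ -1\le y_2\le7\},\qquad a_0=(5,0),\quad a_1=(6,3),
\]
and $\theta=a_1-a_0=(1,3)$. For $t\in\R$, define
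\[
\varphi_t(y)=\max\{\ip{a_0}y,\ip{a_1}y-t\},\qquad v_t=(\varphi_t+\iota_K)^*,\qquad p(t)=\Gibbs_{L^2v_t+\iota_K}\big(\ip\theta\cdot<t\big).
\]
Let $(t,a)$ be $(\frac12,a_0)$ or $(-\frac12,a_1)$. Then $\varphi_t(y)\ge\varphi_t(0)+\ip ay$, with equality near $0$. The set $K$ is bounded, lies in the half-plane $\{y_1+y_2\ge0\}$, and coincides with it near $0$. The polar cone of this half-plane is $N=-\R_+(1,1)$. Hence there are $c_1,c_2>0$ with
\begin{equation}\label{eq:dist}
c_1\dist(z,a+N)\le v_t(z)+\varphi_t(0)\le c_2\dist(z,a+N)\qquad(z\in\R^2).
\end{equation}

For $t=\frac12$, the minimizers of $v_t$ on $K$ form the segment from $(5,0)$ to $(4,-1)$, on which $\ip\theta\cdot\ge1$. So $p(\frac12)\to0$ as $L\to\infty$.

For $t=-\frac12$, they form the segment from $(6,3)$ to $(2,-1)$. Since $\ip{\theta}{(2,-1)}=-1$, a nontrivial compact subsegment lies in $\inter K\cap\{\ip\theta\cdot<-\frac12\}$. By \eqref{eq:dist}, the integral of $e^{-L^2(v_t+\varphi_t(0))}$ over $K$ is $O(L^{-2})$. The $L^{-2}$-neighborhood of the subsegment contributes at least a fixed positive multiple of $L^{-2}$. So $p(-\frac12)$ stays bounded away from $0$.

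Fix $L$ and $q$ with $p(\frac12)<q<p(-\frac12)$. Then relax the first constraint defining $K$ to $y_1+y_2\ge-\eta$, with $\eta>0$ so small that both inequalities persist. Now $0\in\inter K$. Let $[t_-,t_+]$ be the range of $\ip\theta\cdot$ on $K$, so that $p(t_-)=0$ and $p(t_+)=1$. The intervals $[t_-,-\frac12]$ and $[\frac12,t_+]$ are disjoint, and each has the form $[\sigma,\tau]$ with
\begin{equation}\label{eq:cross}
p(\sigma)<q<p(\tau).
\end{equation}

\paragraph{Step 2: smoothing.} Subtract constants so that $v_t(0)=0$, and let $\rho_0=q\delta_{a_0}+(1-q)\delta_{a_1}$. Then $G^K_{\rho_0}(L^2u)=v_{\vartheta(u)}$, where $\vartheta(u)$ is the $q$-quantile of $\ip\theta\cdot$ under $\Gibbs_{L^2u+\iota_K}$. By \eqref{eq:cross}, $\vartheta(v_\sigma)>\sigma$ and $\vartheta(v_\tau)<\tau$.

The linear functional $\ell(g)=g(a_1)-g(a_0)$ maps $\mathcal M_K$ into $[t_-,t_+]$. For $t$ in that interval,
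\[
\ell(v_t)=\max_{y\in K}\min\{\ip\theta y,t\}+\min_{y\in K}(\ip\theta y-t)_+=t .
\]
Let $\rho_n$ be the normalized restriction of $\rho_0*\mathcal N(0,I/n)$ to $K$, so that $\rho_n\to\rho_0$. Let $\Pi$ be the nearest-point projection onto $[\sigma,\tau]$. By Lemma~\ref{lem:compact} and Schauder's theorem, the self-map of $C(K)$
\[
u\longmapsto g-v_{\ell(g)}+v_{\Pi(\ell(g))},\qquad\text{where } g=G^K_{\rho_n}(L^2u),
\]
has a fixed point $u_n$. Put $g_n=G^K_{\rho_n}(L^2u_n)$.

Suppose that $\ell(g_n)>\tau$ for infinitely many $n$. Along a subsequence $u_n\to u$, and then $g_n\to v_{\vartheta(u)}$ with $\vartheta(u)\ge\tau$. Passing to the limit in the fixed-point equation gives $u=v_\tau$, which contradicts $\vartheta(v_\tau)<\tau$. The case $\ell(g_n)<\sigma$ is excluded in the same way. For large $n$ we thus have $\ell(g_n)\in[\sigma,\tau]$, and so $u_n=g_n$ on $K$. The two choices of $[\sigma,\tau]$ give two solutions of $v=G^K_{\rho_n}(L^2v|_K)$ with different values of $\ell$. \qed

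\subsection{Proofs of Proposition~\ref{prop:lip} and Theorem~\ref{thm:contr}}\label{app:contr}
We differentiate along a path of Brenier potentials, as in \citet{loeper} and \citet{cdk}, and bound the derivative by the truncation method of \citet{stamp}. The input is a Poincar\'e inequality for small sets that needs no bound on the Hessian. It is modeled on the small-set isoperimetry of \citet{klm}.

We use the localization lemma of \citet{ls}. It states that if $g_1,g_2$ are lower semicontinuous and integrable on $\R^d$ with positive integrals, then there are an affine path $y:[0,1]\to\R^d$ and an affine function $l$, positive on $(0,1)$, such that $\int_0^1g_j(y(\tau))\,l(\tau)^{d-1}\dd\tau>0$ for $j=1,2$. Set
\[
\Lambda(s)=d(s^{-1/d}-1),\qquad\kappa(s)=16e^2R^2/\Lambda(s).
\]

\begin{lemma}\label{lem:FK}
Let $K\subset\overline B(0,R)$ be a convex body, and let $\mu=\Gibbs_{u+\iota_K}$ with $u\in C(K)$ and $\osc_Ku\le1$. Let $\varphi\in C^2(K)$ satisfy $\nabla^2\varphi\succ0$ and $\|\nabla\varphi\|\le R$. For $h\in C^1(K)$, put $E=\{h\ge0\}$ and $q=\ip{(\nabla^2\varphi)^{-1}\nabla h}{\nabla h}$. If $\mu(E)<s\le\frac12$, then
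\[
\int h_+^2\dd\mu\le\kappa(s)\int_Eq\dd\mu .
\]
\end{lemma}
\begin{proof}
Suppose not. Apply the localization lemma to $(s1_{\inter K}-1_E)e^{-u}$ and $(h_+^21_{\inter K}-\kappa(s)q1_E)e^{-u}$, extended by zero. These functions are never both positive at one point, so the resulting segment is not a point. It meets $\inter K$, and we cut it down to its intersection with $K$. Parametrizing this piece by $[0,1]$, we obtain a probability density $\nu\propto l^{d-1}e^{-u}$ on $[0,1]$ with
\begin{equation}\label{eq:needle}
\nu(E)<s,\qquad\int h_+^2\dd\nu>\kappa(s)\int_Eq\dd\nu .
\end{equation}

Let $F$ and $F_0$ be the distribution functions of $\nu$ and of the density $\nu_0\propto l^{d-1}$. By the Brunn--Minkowski inequality, $F_0^{1/d}$ is concave, so $(F_0^{1/d})'\ge1-F_0^{1/d}$. This says that $\nu_0\ge F_0\Lambda(F_0)$. The same holds for $1-F_0$, so $\nu_0\ge p\Lambda(p)$ with $p=\min(F_0,1-F_0)$. If $p\le s$, then $p\Lambda(p)\ge p\Lambda(s)$. If $s<p\le\frac12$, then $p\Lambda(p)\ge s\Lambda(s)/2$, because $p\mapsto p\Lambda(p)$ is concave and vanishes at $1$. Since $e^{-1}\le\nu/\nu_0\le e$, we deduce that
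\begin{equation}\label{eq:iso}
\min(F,1-F,s)\le2e^2\nu/\Lambda(s)\quad\text{on }(0,1).
\end{equation}

Consider a component of $\{h>0\}$ in $[0,1]$, with endpoints $a<b$. One of $F(a)$ and $1-F(b)$ is at least $\frac14$, and by symmetry we assume that it is $F(a)$. Then $a>0$, so $h(a)=0$. Along the segment, $(h')^2\le q\varphi''$, and
\[
\int_0^1\varphi''=\ip{\nabla\varphi(y(1))-\nabla\varphi(y(0))}{y(1)-y(0)}\le4R^2 .
\]
By the Cauchy--Schwarz inequality, $h(\tau)^2\le4R^2\int_a^\tau q$ on $(a,b)$. On that interval we also have $\nu((\tau,b))\le2\min(F(\tau),1-F(\tau),s)$, because $s\le2F(a)$. Fubini's theorem and \eqref{eq:iso} give
\[
\int_a^bh^2\dd\nu\le4R^2\int_a^bq(\tau)\,\nu((\tau,b))\dd\tau\le\kappa(s)\int_a^bq\dd\nu .
\]
Summing over the components contradicts \eqref{eq:needle}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Put $f=u_1-u_0$ and $\omega=\osc_Kf$, which we may assume positive. Let $\varphi_t$ be the Brenier potential from $\mu_t=\Gibbs_{u_0+tf+\iota_K}$ to $\rho$. Conjugation does not increase the oscillation of a difference, so it suffices to bound $\osc_K(\varphi_1-\varphi_0)$.

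Approximate $K$ from outside by smooth uniformly convex bodies. Approximate continuous extensions of the $u_i$ uniformly by smooth functions, and $\rho$ weakly by smooth positive densities on those bodies. The Brenier potentials converge uniformly on $K$, up to constants, by the argument of Lemma~\ref{lem:compact}. After doubling $R$, we may therefore assume that (T4) applies.

Fix $t\in[0,1]$ and write $\mu=\mu_t$, $\varphi=\varphi_t$ and $h=\partial_t\varphi_t$. Differentiate the identity $\int\zeta(\nabla\varphi_t)\dd\mu_t=\int\zeta\dd\rho$, for smooth $\zeta$, and put $\xi=\zeta\circ\nabla\varphi$. This gives
\begin{equation}\label{eq:lin}
\int\ip{(\nabla^2\varphi)^{-1}\nabla h}{\nabla\xi}\dd\mu=\int\Big(f-\int f\dd\mu\Big)\xi\dd\mu .
\end{equation}
By density, \eqref{eq:lin} holds for every Lipschitz $\xi$. Suppose that $\mu(h\ge r)<s\le\frac12$, and take $\xi=(h-r)_+$. Recall that $\nabla h=0$ a.e.\ on $\{h=r\}$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:FK} and \eqref{eq:lin} yield
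\[
\Big(\int\xi\dd\mu\Big)^2\le s\int\xi^2\dd\mu\le s\,\kappa(s)\,\omega\int\xi\dd\mu .
\]
By Markov's inequality, $\mu(h\ge r+3\kappa(s)\omega)<s/2$.

Let $m$ be a median of $h$. Since $h$ is continuous and $\mu$ has full support in the connected set $K$, every $r>m$ satisfies $\mu(h\ge r)<\frac12$. Iterating with $s=2^{-k}$, $k\ge1$, we obtain
\[
\max_Kh-m\le48e^2R^2\omega\sum_{k\ge1}\frac1{d(2^{k/d}-1)}\le48e^2R^2\omega\,\frac{2+\ln d}{\ln2}.
\]
Here the terms with $k\le d$ are at most $1/(k\ln2)$, and the others are at most $2^{1-k/d}/d$. The same bound holds for $m-\min_Kh$. Integrating over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contr}]
The function $v_0$ and all members of $\mathcal M_K$ have oscillation at most $2R^2$ on $K$. Choose $c$ so small that $2R^2\le\frac12$ and the factor in Proposition~\ref{prop:lip} is at most $\frac12$. Lemma~\ref{lem:compact} provides a fixed point $v$, and $v+\iota_K$ is a potential. The proposition gives $\osc_K(v_n-v)\le2^{-n}$. It also shows that two fixed points differ by a constant on $K$. They then have the same image under $G^K_\rho$, so they are equal.

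Finally, let $\supp\rho=K$ and let $w$ be any potential on $K$. Then $w^*$ is finite, and $\tilde v=(w^*+\iota_K)^*$ is continuous. For the pair in \eqref{eq:coupling} we have $Y\in K$, so $\tilde v(X)=\ip XY-w^*(Y)=w(X)$ a.s. The lower semicontinuous convex functions $\tilde v$ and $w$ thus agree on a dense subset of $K$. Hence they agree on $\inter K$, and then on $K$. Since $w^*$ is the Brenier potential from $\Gibbs_w$ to $\rho$, the function $\tilde v-\tilde v(0)$ is a fixed point of $G_\rho^K$. It therefore equals $v$.
\end{proof}

\end{document}
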